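# Approximating the Weight of a Dynamic Minimum Spanning Tree in High Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the weight of the minimum spanning tree of a point set that undergoes insertions and deletions. In high dimension, earlier dynamic algorithms needed polynomial update time even for a constant-factor approximation. For up to $n$ points in $\mathbb{R}^d$ with aspect ratio $\Delta$, we maintain the weight within a factor $1\pm\varepsilon$ in $d\cdot\mathrm{poly}(\log n,\log\Delta,1/\varepsilon)$ amortized time, with high probability against an oblivious adversary.

The result follows from a reduction that applies to every metric space. Given a $\rho$-approximate nearest neighbor oracle with operation time $\tau$, the update time is $\tau+\rho$ up to $\mathrm{poly}(\log n,\log\Delta,1/\varepsilon)$ factors, and the accuracy does not depend on $\rho$. Without an oracle, the update time is $\sqrt n$ up to the same factors. Both bounds are nearly optimal for black-box algorithms: every fixed ratio below $2$ requires $\Omega(\min\{\rho,\sqrt n\})$ amortized distance evaluations. We maintain the weight and not the tree, which at this accuracy may have to change $\Omega(n)$ edges per update.

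## 1. Introduction

The minimum spanning tree (MST) is one of the basic summaries of a point set. Its edge lengths are the merge heights of single-linkage clustering, and its weight determines the optimal traveling salesperson and Steiner tree costs up to a factor of two. Estimating this weight is a central problem in sublinear-time algorithms (Chazelle et al., 2005; Czumaj & Sohler, 2009) and in geometric streaming (Frahling et al., 2005; Chen et al., 2022; 2023).

We consider the *fully dynamic* setting, in which points arrive and depart and an estimate is required after each such *update*. In low dimension, a $(1+\varepsilon)$-approximation can be maintained at a cost that is polylogarithmic in $n$ but exponential in $d$ (Frahling et al., 2005). In high dimension, hashing-based spanners (Har-Peled et al., 2013; see Goranci et al., 2025, for the dynamic version) combined with a dynamic graph algorithm (Holm et al., 2001) give an $O(c)$-approximation in roughly $n^{1/c^2}$ update time.

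The latter trade-off is that of approximate nearest neighbor (NN) search, and it is typical of the area. Bhattacharya et al. (2024) reduced dynamic facility location, in any metric space, to a $\rho$-approximate NN oracle, and obtained the ratio $O(\rho^2)$. Reductions of this kind pass the error of the oracle on to the output. They are therefore unlikely to be both fast and accurate, since under the Strong Exponential Time Hypothesis dynamic $(1+\varepsilon)$-approximate NN search needs time $n^{1-\delta}$, where $\delta\to0$ as $\varepsilon\to0$ (Rubinstein, 2018).

We show that the MST weight is not subject to this trade-off. Throughout, $n$ bounds the number of points, $\Delta$ bounds the aspect ratio, and the sequence of $\mathrm{poly}(n)$ updates is fixed in advance. The notation $\tilde O_\varepsilon(\cdot)$ hides factors polynomial in $\log n$, $\log\Delta$ and $1/\varepsilon$.

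**Theorem 1.1.** *For every $\varepsilon\in(0,1)$, there is a randomized fully dynamic algorithm for points in Euclidean $\mathbb{R}^d$ that has $\tilde O_\varepsilon(d)$ amortized update time and, against an oblivious adversary, whp maintains the MST weight within a factor $1\pm\varepsilon$ at all times. For $\ell_p^d$ with any $1\le p\le\infty$, the same holds with update time $\tilde O_\varepsilon(d^3)$.*

To our knowledge, no constant ratio was previously known with $\mathrm{poly}(d)\,n^{o(1)}$ update time. The theorem comes from a reduction, in the oracle model of Bhattacharya et al. (2024), in which the error of the oracle affects *only the running time*. We determine this dependence up to polylogarithmic factors.

**Theorem 1.2** (see Theorems 4.4 and 5.1). *Consider an arbitrary metric space with unit-time distance evaluations, and an oblivious adversary.*

*(i) Given a $\rho$-approximate NN oracle with operation time $\tau$, the MST weight can whp be maintained within $1\pm\varepsilon$ in $\tilde O_\varepsilon(\tau+\rho)$ amortized time. With no oracle, $\tilde O_\varepsilon(\sqrt n)$ amortized time suffices.*

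*(ii) Let $\rho\ge4$. An algorithm that accesses the metric only through distance evaluations and such an oracle needs $\Omega(\min\{\rho,\sqrt n\})$ amortized evaluations to achieve any fixed ratio below $2$.*

In particular, for general metrics of polynomial aspect ratio, the optimal update time is $\tilde\Theta(\sqrt n)$ for every fixed ratio in $(1,2)$. The algorithm also approximates the sorted vector of single-linkage merge heights in the $\ell_1$ norm (Corollary 4.5).

An explicit tree cannot be maintained with such guarantees. Take the $n$ standard unit vectors, and repeatedly insert and delete the origin. While the origin is present, the MST has weight $n$, and a tree in which the origin has degree $k$ has weight $k+\sqrt2(n-k)$. Hence any fixed ratio below $\sqrt2$ forces $\Omega(n)$ edge changes per update.

Our contribution is theoretical. The polynomials hidden in $\tilde O_\varepsilon$ have large degree, and we have not optimized them. We leave open the cases of adaptive adversaries, worst-case update time, and ratios of at least $2$ in general metrics.

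### 1.1. Technical Overview

**Technical Contribution: Component Tracker** Our main tool follows one point $v$ and detects when its connected component, in the graph joining points at distance at most $r$, has become small (Section 3.1). Listing the neighbors of a single point takes a scan of all $N$ points. We can afford only polylogarithmically many scans during nearly $N$ updates. An ordinary search from $v$ may spend all of them on points that are later deleted.

The tracker works in rounds. If the boundary of the explored region is large, it waits for deletions to shrink it. Once the boundary has at most $K$ well-separated representatives, it explores *all* of them. It cannot tell which ones will survive. However, if $v$ eventually lies in a component with at most $K$ well-separated points, then every round finds a new point of that component until the component is covered. So $K$ rounds suffice, in whatever order the deletions occur.

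**A Basic Static Algorithm** The MST weight is the integral over $r$ of the number of components at threshold $r$, minus one. Chazelle et al. (2005) estimate this number by local searches from random points. Czumaj & Sohler (2009) adapt the method to metric spaces, by searching through well-separated representatives and by quickly discarding samples in dense regions. We use both ideas.

Rerunning their algorithm periodically does not work. In the example above, one update changes the weight by a constant factor and creates $\Omega(n)$ components. However, a deleted point is *very close* to at most one of the resulting components. We can afford to miss that component, and the trackers detect the others.

**Our Dynamic Algorithm** Sampling is efficient when the number of points is not much larger than $\mathrm{MST}/r$. For each $r$, we therefore maintain a subset that covers the input within a small fraction of $r$ (Section 4.1). Discretization serves the same purpose in Frahling et al. (2005) and Chen et al. (2023). Our cover is a variant of the successive sampling of Mettu & Plaxton (2004), as dynamized by Bhattacharya et al. (2023; 2025a). This is the only step that calls the oracle. A poor oracle makes the cover larger by a factor $\rho$, but does not change its radius.

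### 1.2. Related Work

Eppstein (1995) reduced exact dynamic Euclidean MST to exact proximity search. Bhore et al. (2026) maintain light spanners in doubling metrics, and Łącki et al. (2015) maintain Steiner trees for changing terminals in a fixed, preprocessed graph. Henzinger & Peng (2021) dynamize sublinear-time MST estimation under *edge* updates, each of which changes the number of components by at most one.

In high-dimensional streams, the weight can be approximated within $\tilde O(\log n)$ in polylogarithmic space (Chen et al., 2022), and within $\tilde O(\delta^{-2})$ in $n^{O(\delta)}$ space (Chen et al., 2023). The latter paper also shows that ratio $1.1$ needs $\Omega(\sqrt n)$ space in one pass, so Theorem 1.1 cannot be obtained from a small sketch.

Other dynamic results in high dimension include $k$-center (Bateni et al., 2023), $k$-means (Bhattacharya et al., 2025b) and tree embeddings (Goranci et al., 2025). Andoni et al. (2026) build static spanners from NN search.

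## 2. Preliminaries

All points lie in a fixed metric space with distance function $\mathtt{dist}$. Except in Section 4.3, evaluating a distance takes unit time. The input set $P$ starts empty and never has more than $n$ points. Distinct points are at distance in $[1,\Delta]$, and both $n$ and $\Delta$ are known. The update sequence has length $\mathrm{poly}(n)$ and is independent of the algorithm's coins.

"Whp" means with probability at least $1-n^{-c}$, for any desired constant $c$. We assume that $1/\varepsilon$ and $\log\Delta$ are at most $n$, since otherwise recomputing the MST after each update meets our time bounds.

**Notations** Let $\mathtt{dist}(p,S):=\min_{q\in S}\mathtt{dist}(p,q)$, which is $\infty$ if $S=\emptyset$. Let $\mathrm{MST}(S)$ be the weight of a minimum spanning tree of $S$. The graph $G_r(S)$ joins the pairs of $S$ at distance at most $r$, and $c_r(S)$ is its number of components. A set is *$a$-separated* if its pairwise distances exceed $a$. A subset $Q\subseteq P$ is an *$a$-cover* of $P$ if $\mathtt{dist}(p,Q)\le a$ for all $p\in P$.

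**Nearest-Neighbor Oracle** A $(\rho,\tau)$-oracle stores a set $S$ under insertions and deletions. On a query $p$, it returns a point of $S\setminus\{p\}$ at distance at most $\rho\cdot\mathtt{dist}(p,S\setminus\{p\})$ from $p$. Each operation takes $O(\tau)$ time.

### 2.1. Static Facts

The following lemmas are standard. Proofs are in Appendix A.

**Lemma 2.1.** *Let $S\neq\emptyset$.*

*(i) An MST of $S$ has exactly $c_x(S)-1$ edges longer than $x$. Hence $\mathrm{MST}(S)=\int_0^\infty(c_x(S)-1)\,dx$ and $c_r(S)\le1+\mathrm{MST}(S)/r$.*

*(ii) For $a>0$, the set $S$ can be partitioned into at most $1+2\,\mathrm{MST}(S)/a$ sets of diameter at most $a$.*

*(iii) Every $Q\subseteq S$ satisfies $\mathrm{MST}(Q)\le2\,\mathrm{MST}(S)$.*

**Lemma 2.2.** *If $Q$ is an $a$-cover of $P$ and $x\ge2a$, then $c_x(P)\le c_x(Q)\le c_{x-2a}(P)$.*

## 3. A Key Building Block

This section gives a data structure that counts the components at one threshold. It uses only distance evaluations.

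**Theorem 3.1.** *Let $r>0$, $\eta\in(0,1/8]$ and $\beta\ge1$. There is a data structure that maintains an integer $\hat c$ for an initially empty dynamic set $Q$ of at most $n$ points, in $\beta\cdot\mathrm{poly}(\log n,1/\eta)$ amortized time. If the $\mathrm{poly}(n)$ updates are independent of its coins, then whp the following holds at all times. For every $u\ge1$ with $|Q|\le\beta u$ and $\mathrm{MST}(Q)\le ur$,*

$$|\hat c-c_r(Q)|\le 2\big(c_r(Q)-c_{(1+2\eta)r}(Q)\big)+\eta u.\tag{1}$$

Set $a:=\eta r$ and $K:=\lceil9/\eta^2\rceil$. We order the points of $Q$ by their most recent insertion, and call the oldest point of a component of $G_r(Q)$ its *leader*. Thus $c_r(Q)$ is the number of leaders.

The structure works in *phases*. A phase begins with the current set $Q_0$, of size $N$, and chooses a length $m\le2N$. It supplies the output after $0,1,\dots,m-1$ further updates, and the $m$-th update starts the next phase. Hence $|Q|\le3N$ during the phase. If $N=0$, we output $0$ and take $m=1$.

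### 3.1. Tracking One Point

The tracker of a point $v\in Q_0$ is deterministic and lasts for one phase. It keeps a set $R\subseteq Q$ of *anchors*. Its *frontier* is

$$\Phi:=\{q\in Q:\ a<\mathtt{dist}(q,R)\le r+a\}.$$

The tracker executes Algorithm 1 until it has to wait or has finished, and it resumes after every update. Statements about a given time refer to its state once it has come to rest.

**Algorithm 1** TRACK($v$)

```
1: R ← {v}.
2: for each of K rounds do
3:     L ← ∅, and let F be a copy of the current frontier.
4:     for each q ∈ F do
5:         if q is still in Q and dist(q, L) > a, then add q to L.
6:         while |L| > K, wait for the next update.
7:     R ← R ∪ L.
```

**Deletion of a Point $z$ from $Q$** These rules apply even after the last round.

- If $z=v$, the tracker stops and rejects from then on.
- If $z\in L$, we remove it from $L$.
- If $z\in R\setminus\{v\}$, we replace $R$ by the component of $v$ in $G_{r+2a}(R\setminus\{z\})$. We then restart the current round, if there is one, from line 3. A restart does not count as a new round.

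**Output** The tracker *accepts* if $\Phi=\emptyset$ and no point of $Q$ older than $v$ is within distance $a$ of $R$.

**Invariant 3.2.** *The set $R$ is an $a$-separated subset of $Q$ containing $v$, and $G_{r+2a}(R)$ is connected. During a round, $L$ is an $a$-separated subset of $\Phi$.*

The statement about $L$ holds because deleted points leave $L$, and $R$ does not change during a pass over $F$. Given this, line 7 and the deletion rules preserve the statement about $R$.

**Lemma 3.3.** *A tracker takes $O(K^4N)$ time over the whole phase.*

*Proof.* Each round adds at most $K$ anchors, so at most $K^2$ anchors are ever added. Hence $|R|\le K^2+1$, there are at most $K^2$ restarts, and $R$ changes $O(K^2)$ times. Each pass, including the computation of $F$, takes $O(K^2N)$ time.

To decide acceptance we keep two counters: $|\Phi|$, and the number of points older than $v$ within distance $a$ of $R$. We recompute them in $O(K^2N)$ time whenever $R$ changes. Otherwise we adjust them in $O(K^2)$ time per update. □

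**Lemma 3.4.** *If the tracker of $v$ accepts, then $v$ is a leader.*

*Proof.* Let $U:=\{q\in Q:\mathtt{dist}(q,R)\le a\}$. A point of $Q$ within distance $r$ of $U$ is within distance $r+a$ of $R$. Since $\Phi=\emptyset$, it belongs to $U$. So $U$ contains the component of $v$, and $v$ is the oldest point of $U$. □

For the converse, call a component $C$ of $G_r(Q)$ *good* at time $t$ if the following hold at that time.

- **(G1)** $C$ is also a component of $G_{r+2a}(Q)$.
- **(G2)** No point inserted or deleted so far in the phase is within distance $a$ of $C$.
- **(G3)** Every $a$-separated subset of $C$ has at most $K$ points.

By (G2), all of $C$ has been in $Q$ since the phase began. Moreover:

> ($\ast$) If $z$ was in $Q$ at some moment of the phase up to time $t$, and $\mathtt{dist}(z,C)\le a$, then $z\in C$.

Indeed, by (G2) such a point is still in $Q$ at time $t$, and $a\le r$.

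**Lemma 3.5.** *If $v$ is the leader of a component $C$ that is good at time $t$, then the tracker of $v$ accepts at time $t$.*

*Proof.* Let $R_t$ and $\Phi_t$ be the anchors and the frontier at time $t$. By Invariant 3.2 and (G1), we have $R_t\subseteq C$, and every point of $Q$ within distance $r+a$ of $R_t$ lies in $C$. None of these points is older than $v$. It remains to show that $\Phi_t=\emptyset$. Suppose instead that $q^\star\in\Phi_t\subseteq C$.

At any moment up to time $t$, let $T$ be the component of $v$ in $G_{r+2a}(R\cap C)$. No point of $C$ is deleted in this period, and the deletion rule keeps all anchors that remain connected to $v$. Hence $T$ only grows. In particular $T\subseteq R_t$, and so $\mathtt{dist}(q^\star,T)>a$ at every moment.

We claim that every completed round enlarges $T$. Consider the last pass of the round, during which $R$ and $T$ are fixed. Follow a path from $v$ to $q^\star$ in $G_r(C)$, and let $y$ be its first point at distance more than $a$ from $T$. Then

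$$a<\mathtt{dist}(y,T)\le r+a.$$

Suppose some anchor $z$ had $\mathtt{dist}(y,z)\le a$. Then $z\in C$ by ($\ast$), and $\mathtt{dist}(z,T)\le r+2a$. This would put $z$ in $T$, contradicting $\mathtt{dist}(y,T)>a$. Therefore $y$ is in the frontier, and the pass examines it.

After $y$ is examined, $L$ contains a point $z$, possibly $y$ itself, with $\mathtt{dist}(y,z)\le a$. By ($\ast$) we have $z\in C$. So $z$ is not deleted, and it becomes an anchor in line 7. Since $z\notin T$ and $\mathtt{dist}(z,T)\le r+2a$, the set $T$ grows. This proves the claim.

Initially $|T|=1$, and $|T|\le K$ always holds by (G3). Thus fewer than $K$ rounds are complete at time $t$, so the tracker is waiting in line 6. But then $L\subseteq\Phi_t\subseteq C$ is an $a$-separated set of $K+1$ points, contradicting (G3). □

**Claim 3.6.** *If $u\ge1$ and $\mathrm{MST}(Q)\le ur$, then the number of components that are not good is at most*

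$$2\big(c_r(Q)-c_{r+2a}(Q)\big)+(m-1)+\eta u/3.$$

*Proof.* A component of $G_{r+2a}(Q)$ that consists of $j\ge2$ components of $G_r(Q)$ accounts for $j\le2(j-1)$ violations of (G1). This gives the first term.

Since $2a\le r$, each updated point is within distance $a$ of at most one component. So at most $m-1$ components violate (G2).

By Lemma 2.1(ii), an $a$-separated subset of $Q$ has at most $1+2u/\eta\le3u/\eta$ points. A union of $a$-separated sets from different components is $a$-separated. So at most $3u/(\eta K)\le\eta u/3$ components violate (G3). □

### 3.2. Proof of Theorem 3.1

Let $\gamma$ be a sufficiently large constant, and let $H_n$ be the $n$-th harmonic number. Set

$$s:=\lceil\gamma\eta^{-2}\ln n\rceil,\qquad B:=\lceil12sH_n/\eta\rceil,\qquad m_0:=\lceil N/(\beta s)\rceil.$$

**The Algorithm** At the start of a phase, we make the following attempt for $m=m_0,2m_0,4m_0,\dots$, with fresh coins each time.

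1. Put each point of $Q_0$ in a sample $S$ independently with probability $1/m$.
2. For each $v\in S$, draw up to $N$ independent uniform points of $Q_0$. Discard $v$ as soon as a drawn point is older than $v$ and within distance $a$ of it. If this never happens, $v$ *survives*.
3. Abort the attempt as soon as it has made more than $BN$ draws in total.

The first attempt that is not aborted fixes the phase length $m$ and the sample $S$. If we reach a value $m>N$, we stop with this $m$ and $S=\emptyset$. We start a tracker for each survivor. During the phase, $\hat c$ is $m$ times the number of accepting trackers.

**Update Time** There are $O(\log n)$ attempts, each taking $O(BN)$ time. Each survivor used $N$ draws, so there are at most $B$ trackers. By Lemma 3.3, a phase costs $N\cdot\mathrm{poly}(\log n,1/\eta)$. A completed phase has $m\ge N/(\beta s)$ updates to pay for this. The last phase is paid for by the $N$ insertions that created $Q_0$. This gives the stated amortized time.

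**Analysis** It suffices to prove (1) for the smallest admissible value, $u:=\max\{1,|Q|/\beta,\mathrm{MST}(Q)/r\}$. This value is determined by the update sequence and the time.

**Claim 3.7.** *Whp, $m\le N$, and at every time of the phase either $m=1$ or $m\le4u/s$.*

*Proof.* Let $\kappa\le N$ be the least number of sets of diameter at most $a$ that partition $Q_0$. At any time of the phase, fewer than $m$ points of $Q_0$ have been deleted. Together with Lemma 2.1(ii), this gives

$$N\le\beta u+m\qquad\text{and}\qquad\kappa\le3u/\eta+m.\tag{2}$$

For $v\in Q_0$, let $e(v)$ be one plus the number of older points of $Q_0$ within distance $a$ of $v$. The $i$-th oldest point of a set of diameter at most $a$ has $e(v)\ge i$. Hence $\sum_v1/e(v)\le\kappa H_n$.

A sampled point $v$ makes at most $\min\{N,N/(e(v)-1)\}\le2N/e(v)$ draws in expectation. Consider an attempt with parameter $m'$, run to completion. Its number of draws, divided by $N$, is a sum of independent $[0,1]$ variables with total mean at most $2\kappa H_n/m'$. If $m'\ge4\kappa H_n/B$, this mean is at most $B/2$. By a Chernoff bound, the attempt is then aborted with probability at most $e^{-B/6}$. So whp no such attempt is aborted. Assume this, and consider two cases.

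*Case 1: $m=m_0$.* Then $m\le N$. If $m>1$, then $m\le2N/(\beta s)\le2u/s+m/2$ by (2).

*Case 2: $m>m_0$.* The attempt with parameter $m/2$ was aborted, so $m<8\kappa H_n/B\le2\eta\kappa/(3s)$. This is at most $N$. By (2), it is also at most $2u/s+m/2$.

In both cases, $m>1$ implies $m\le4u/s$. □

Fix the start of the phase, which depends only on earlier coins, and a time $t$ at or after it. Let $Y^+$ be the set of leaders at time $t$ that lie in $Q_0$. Let $Y^-\subseteq Y^+$ be the set of leaders of good components. Neither set depends on the coins of this phase. By ($\ast$), no point of $Y^-$ is discarded in step 2. So if $t$ belongs to the phase, Lemmas 3.4 and 3.5 give

$$m\,|Y^-\cap S|\ \le\ \hat c\ \le\ m\,|Y^+\cap S|.\tag{3}$$

If $m=1$, then $S=Q_0$, and (1) follows from (3) and Claim 3.6.

Otherwise, note that $|Y^\pm|\le c_r(Q)\le2u$ by Lemma 2.1(i). For each fixed attempt with $m\le4u/s$, a Chernoff bound gives

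$$\Pr\Big[\,\big|m|Y^\pm\cap S|-|Y^\pm|\big|>\eta u/3\,\Big]\le2e^{-\eta^2u/(54m)}\le2e^{-\eta^2s/216}.$$

We take a union bound over all phases, attempts and times. By Claim 3.7, whp both deviations are at most $\eta u/3$ for the attempt that is used. Also $m-1\le4u/s\le\eta u/3$. Now (3) and Claim 3.6 yield

$$c_r(Q)-2\big(c_r(Q)-c_{r+2a}(Q)\big)-\eta u\ \le\ \hat c\ \le\ c_r(Q)+\eta u/3.$$

Since $r+2a=(1+2\eta)r$, this proves Theorem 3.1. □

## 4. Our Dynamic Algorithm

Section 4.1 maintains a cover of $P$ to which Theorem 3.1 applies with a small $\beta$. Section 4.2 combines all thresholds, and Section 4.3 specializes the result to $\mathbb{R}^d$. We write $W:=\mathrm{MST}(P)$.

### 4.1. Maintaining a Small Cover

**Theorem 4.1.** *For $r>0$ and $\eta\in(0,1/8]$, we can maintain an $\eta r$-cover $Q$ of $P$ with $O(\log n)$ amortized changes per update, such that whp $|Q|\le\beta\max\{1,W/r\}$ at all times. The parameters are as follows.*

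*(a) With a $(\rho,\tau)$-oracle, $\beta=O(\rho\eta^{-1}\log^2n)$ and the amortized time is $O(\tau\log^2n)$.*

*(b) With no oracle, $\beta=O(\sqrt n\,\eta^{-1}\log^2n)$ and the amortized time is $O(\sqrt n\log^2n)$.*

Let $\theta:=\eta r/2$. The cover accesses the metric only through the following primitive.

> ASSIGN$(U,S)$, for $S\subseteq U$: assign some points of $U$ to points of $S$ at distance at most $\theta$. Every $p\in U$ with $\mathtt{dist}(p,S)\le\theta/\rho$ must be assigned.

In case (a), we assign the points of $S$ to themselves, load $S$ into a fresh oracle, and query the other points of $U$, checking the distance of each answer. This takes $O(\tau|U|)$ time. In case (b), we set $\rho:=1$ and compare all pairs in $O(|U||S|)$ time.

**Algorithm 2** LAYER($U$)

```
1: for k = 1, 2, 4, ... do
2:     if k > |U|, or we are in case (b) and k > √n, then
3:         make every point of U a singleton cluster, and return ∅.
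4:     Let S consist of k independent uniform samples from U. Run ASSIGN(U, S).
5:     if at least |U|/2 points were assigned, then
6:         let the points assigned to each member of S form a cluster,
           and return the set of unassigned points.
```

**The Algorithm** We keep a partition of $P$ into clusters, arranged in layers. To *build from index $i$* on a set $U$, we create layer $i$ by calling LAYER$(U)$, create layer $i+1$ by calling LAYER on the returned set, and so on. We stop after creating a layer on the empty set. Initially there is one layer, created on the empty set.

Let $n_i$ be the size of the set on which layer $i$ was created. The *age* of a layer is the number of updates since its creation. An update is handled as follows.

1. If it is a deletion, remove the point from its cluster.
2. Find the first layer $i$ whose age exceeds $n_i/4$. The last layer always qualifies.
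3. Discard layers $i,i+1,\dots$, and build from index $i$ on their points, together with the inserted point if there is one.

The set $Q$ contains one representative of each nonempty cluster. A deleted representative is replaced by any remaining member of its cluster. Clusters have diameter at most $2\theta=\eta r$, so $Q$ is always an $\eta r$-cover.

**Claim 4.2.** *There are $O(\log n)$ layers, and the bounds of Theorem 4.1 on time and on changes to $Q$ hold.*

*Proof.* While layer $i$ exists, every point in a later layer was either returned by the call that created layer $i$ or inserted afterwards. Hence $n_{i+1}\le n_i/2+n_i/4$, which bounds the number of layers.

Suppose we build from index $i$ when that layer has age $A>n_i/4$. At most $n_i+A\le5A$ points are involved, so $Q$ undergoes $O(A)$ changes. The inputs of successive calls to LAYER at least halve in size, and each call runs ASSIGN $O(\log n)$ times. So the build takes $O(A\tau\log n)$ time in case (a), and $O(A\sqrt n\log n)$ time in case (b). We charge these costs to the $A$ updates. Each update is charged at most once for each index $i$. □

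**Claim 4.3.** *Whp, $|Q|\le\beta\max\{1,W/r\}$ at all times.*

*Proof.* Fix a call LAYER$(U)$ with $U\ne\emptyset$, and condition on all earlier coins. Fix a time at most $|U|/4$ updates later, and let $P$ and $W$ refer to that time. Then $|U\cap P|\ge3|U|/4$.

By Lemma 2.1(ii) applied to $P$, the set $U\cap P$ splits into at most $\kappa:=1+2\rho W/\theta$ parts of diameter at most $\theta/\rho$. Call a part *large* if it has at least $|U|/(4\kappa)$ points. The large parts together contain at least $|U|/2$ points.

Let $k^\star$ be the least power of two that is at least $\gamma\kappa\ln n$, for a large constant $\gamma$. A sample of size $k^\star$ misses a given large part with probability at most $n^{-\gamma/4}$. If it hits all large parts, then all their points are assigned. So whp the loop stops at some $k\le k^\star$.

If it stops in line 6, or because $k>|U|$, the layer has at most $k$ clusters. If it stops because $k>\sqrt n$, the layer has at most $n\le k\sqrt n$ clusters. Finally, $k^\star=O(\rho\eta^{-1}\log n)\cdot\max\{1,W/r\}$. We take a union bound over all calls and times, and sum over the $O(\log n)$ layers. □

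Claims 4.2 and 4.3 prove Theorem 4.1.

### 4.2. Maintaining the Weight

**Theorem 4.4.** *Let $\varepsilon\in(0,1)$. In any metric space, we can maintain an integer-valued step function $\hat c(\cdot)$ such that, against an oblivious adversary, whp at all times with $P\ne\emptyset$,*

$$\int_0^\infty|\hat c(x)-c_x(P)|\,dx\le\varepsilon W.$$

*We also maintain $\hat W:=\int_0^\infty(\hat c(x)-1)\,dx$, which therefore satisfies $|\hat W-W|\le\varepsilon W$. The amortized update time is $\tilde O_\varepsilon(\tau+\rho)$ with a $(\rho,\tau)$-oracle, and $\tilde O_\varepsilon(\sqrt n)$ with no oracle.*

*Proof.* Set $\eta:=\varepsilon/(24+3\ln\Delta)$. For each threshold $r=(1+\eta)^j<\Delta$ with $j\ge0$, we maintain a cover $Q_r$ by Theorem 4.1. We feed its changes to the structure of Theorem 3.1, with the same $r,\eta,\beta$ and independent coins. The cover never reads the output $\hat c_r$ of that structure, so the independence assumption of Theorem 3.1 holds.

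Define $\hat c(x):=|P|$ for $x<1$ and $\hat c(x):=1$ for $x\ge\Delta$. Both values are exact. For $1\le x<\Delta$, let $\hat c(x):=\hat c_r$, where $r$ is the threshold with $r\le x<(1+\eta)r$.

There are $O(1+\eta^{-1}\log\Delta)$ thresholds, and each cover makes $O(\log n)$ amortized changes. The time bounds thus follow from Theorems 3.1 and 4.1.

To bound the error, write $c_x:=c_x(P)$. Fix $x\in[1,\Delta)$ and its threshold $r$, and let

$$D:=c_{(1-2\eta)r}-c_{(1+2\eta)r}.$$

By Lemma 2.2 and monotonicity, each of $c_x$, $c_r(Q_r)$ and $c_{(1+2\eta)r}(Q_r)$ lies between $c_{(1+2\eta)r}$ and $c_{(1-2\eta)r}$. By Theorem 4.1 and Lemma 2.1(iii), the value $u:=\max\{1,2W/r\}$ is admissible in Theorem 3.1. Hence

$$|\hat c(x)-c_x|\le3D+\eta u.$$

Both $\hat c(x)-c_x$ and $D$ are integers, so we may replace $\eta u$ by $\lfloor\eta u\rfloor$. This is zero when $u=1$. It is therefore always at most $2\eta W/r\le3\eta W/x$. Furthermore, $(1-2\eta)r\ge(1-3\eta)x$ and $r\le x$. We obtain

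$$|\hat c(x)-c_x|\le3\big(c_{(1-3\eta)x}-c_{(1+2\eta)x}\big)+3\eta W/x.$$

By Lemma 2.1(i), $\int_0^\infty(c_{\lambda x}-1)\,dx=W/\lambda$ for every $\lambda>0$. The total error is thus at most

$$3W\Big(\frac1{1-3\eta}-\frac1{1+2\eta}\Big)+3\eta W\ln\Delta\ \le\ (24+3\ln\Delta)\,\eta W=\varepsilon W.\qquad\square$$

**Corollary 4.5.** *The following hold whp against an oblivious adversary.*

*(i) Let $w_1\ge\dots\ge w_{|P|-1}$ be the MST edge lengths, and let $\hat w_i$ be the measure of $\{x\ge0:\hat c(x)>i\}$. Then $\sum_i|\hat w_i-w_i|\le\varepsilon W$.*

*(ii) The optimal traveling salesperson and Steiner tree costs of $P$ can be maintained within a factor $2+\varepsilon$, with the update times of Theorem 4.4.*

*(iii) For a graph on a vertex set $V$, subject to vertex insertions and deletions and accessed by adjacency-matrix queries, the number of components can be maintained within $\pm\varepsilon|V|$ in $\mathrm{poly}(\log n,1/\varepsilon)$ amortized time.*

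*Proof.* (i) By Lemma 2.1(i), $w_i$ is the measure of $\{x\ge0:c_x>i\}$. For each $x$, the conditions $\hat c(x)>i$ and $c_x>i$ disagree for at most $|\hat c(x)-c_x|$ values of $i$. Integrate over $x$.

(ii) These costs lie in $[W,2W]$ and $[W/2,W]$, respectively.

(iii) Place adjacent vertices at distance $1$ and all other pairs at distance $2$. Then $W=|V|+c_1(V)-2\le2|V|$, and every point is a $2$-approximate nearest neighbor. □

### 4.3. Proof of Theorem 1.1

In $\ell_p^d$, we implement ASSIGN directly with $\rho=2d^2$. Take $\Theta(\log n)$ independent, randomly shifted grids of side $\theta/d$. Assign a point of $U$ to any point of $S$ with which it shares a cell in some grid.

A cell has $\ell_p$-diameter at most $\theta$, so all assignments are valid. If $\|x-y\|_p\le\theta/(2d^2)$, then $\|x-y\|_1\le\theta/(2d)$, and one grid separates $x$ from $y$ with probability at most $1/2$. So whp all required assignments are made. By sorting cell identifiers, this takes $O(d\log^2n)$ time per point. A distance evaluation takes $O(d)$ time, and Theorem 4.4 gives the bound $\tilde O_\varepsilon(d^3)$.

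For $p=2$, we first multiply each inserted point by a fixed, suitably scaled Gaussian matrix with $d'=O(\varepsilon^{-2}\log n)$ rows. Whp this preserves all distances among the $\mathrm{poly}(n)$ points of the sequence within $1\pm\varepsilon$ (Johnson & Lindenstrauss, 1984). It therefore preserves the MST weight at all times within the same factor. We then rescale and run the algorithm in dimension $d'$. The update time is $O(dd')+\tilde O_\varepsilon(d'^3)=\tilde O_\varepsilon(d)$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. □

## 5. A Matching Lower Bound

We call $\hat W$ an *$\alpha$-approximation* if $W\le\hat W\le\alpha W$. The case $\rho=\infty$ below is that of having no oracle.

**Theorem 5.1.** *Fix $\alpha\in[1,2)$. Let $4\le\rho\le\infty$, and let $n$ be sufficiently large. Consider a randomized algorithm that accesses the metric only through distance evaluations and a $\rho$-approximate NN oracle. Suppose that after each update its output is an $\alpha$-approximation with probability at least $2/3$. Then on some oblivious sequence of $\Theta(n)$ updates, with aspect ratio $O(\sqrt n)$, it makes $\Omega(n\cdot\min\{\rho,\sqrt n\})$ distance evaluations in expectation.*

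Hiding isolated points among many clusters is a familiar device in lower bounds for clustering (see, e.g., Bateni et al., 2023). Here each hidden point may later become the center of a star. The algorithm has to either identify the hidden points in advance, or search for the center of each star.

**The Instance** Set

$$g:=\Big\lceil\frac{10}{2-\alpha}\Big\rceil,\quad \lambda:=\Big\lfloor\min\Big\{\frac\rho2,\sqrt{\frac n{g+1}}\Big\}\Big\rfloor,\quad k:=\Big\lfloor\frac n{(g+1)\lambda}\Big\rfloor,\quad M:=k\lambda.$$

Then $2\le\lambda\le k$ and $M=\Theta(n)$. We first insert $M$ *base points*. Then, for $i=1,\dots,\lambda$, we insert a batch $X_i$ of $gk$ new points and delete it again. There are $(2g+1)M$ updates, and at most $M+gk\le n$ points are present at any time.

The metric is determined by three families of independent uniform choices: a label in $\{1,\dots,k\}$ for each base point, base points $h_1,\dots,h_\lambda$ called *hubs*, and bits $b_1,\dots,b_\lambda$.

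- Two non-hub base points with the same label are at distance $1$.
- If $b_i=1$, then $h_i$ is at distance $\lambda$ from every point of $X_i$.
- All other pairs are at distance $2\lambda$.

In a triangle with a side of length $1$, the other two sides are equal. Every other triangle has all its sides in $[\lambda,2\lambda]$. So this is a metric, and we call the instance $I$. Its aspect ratio is at most $2\lambda\le\rho$. The oracle may therefore always return the eligible point of smallest identifier, which reveals nothing.

**Claim 5.2.** *Once all of $X_i$ is inserted, an $\alpha$-approximation $\hat W$ satisfies $\hat W<2\lambda gk$ if and only if $b_i=1$.*

*Proof.* Let $b_i=0$, and root the MST at a base point. Every point of $X_i$ pays $2\lambda$ for the edge to its parent, so $W\ge2\lambda gk$.

Let $b_i=1$. The base points form at most $k+\lambda\le2k$ groups of diameter at most $1$. Joining $X_i$ to $h_i$ gives $W\le\lambda gk+M+4\lambda k=\lambda k(g+5)$. By the choice of $g$, we have $\alpha(g+5)<2g$. □

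Let $I_i$ be the instance defined by the same choices, except that $h_i$ is omitted from the list of hubs and $b_i$ is replaced by $0$. Then $I_i$ is independent of $(h_i,b_i)$. Let $q$ be the largest expected number of evaluations made on any realization of $I,I_1,\dots,I_\lambda$. A base point is *exposed* in a run if some evaluation involving it returns $1$.

**Claim 5.3.** *In the run on $I_i$, the expected number of exposed points is at most $M/20+40q/k$.*

*Proof.* Hubs are never exposed. Fix a non-hub base point $p$, and condition on the algorithm's coins and on all choices other than the label of $p$. Consider the run in which every evaluation involving $p$ returns $2\lambda$. It does not depend on that label.

Its first $\lfloor k/20\rfloor$ evaluations involving $p$ compare $p$ with points of at most $k/20$ labels. Unless the label of $p$ is among these, the true run agrees with this run through those evaluations. So they expose $p$ with probability at most $1/20$. Finally, the expected number of points involved in more than $k/20$ evaluations is at most $2q/(k/20)=40q/k$. □

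*Proof of Theorem 5.1.* Call an evaluation between $X_i$ and a base point an *$i$-probe*. Let $q_i$ be the number of $i$-probes in the run on $I$. Choose $i$ with $\mathbf E[q_i]\le q/\lambda$, and run the algorithm on $I$ and on $I_i$ with the same coins.

The two metrics differ only on pairs $\{h_i,p\}$ for which $p\in X_i$, or $p$ is at distance $1$ from $h_i$ in $I_i$. Hence the runs coincide unless one of the following events occurs.

1. The point $h_i$ is exposed in the run on $I_i$. Since $h_i$ is uniform and independent of that run, Claim 5.3 bounds the probability by $1/20+40q/(kM)$.
2. One of the first $\lfloor M/20\rfloor$ $i$-probes of the run on $I_i$ involves $h_i$. This has probability at most $1/20$.
3. We have $q_i>M/20$. By Markov's inequality, this has probability at most $20q/(\lambda M)$.

By Claim 5.2, the run on $I$ determines $b_i$ with probability at least $2/3$. The same test applied to the run on $I_i$ gives $b_i$ with probability exactly $1/2$. Since $k\ge\lambda$,

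$$\frac23-\frac12\ \le\ \frac1{10}+\frac{60q}{\lambda M}.$$

Thus $q\ge\lambda M/900=\Omega(n\cdot\min\{\rho,\sqrt n\})$. □

## A. Missing Proofs in Section 2

*Proof of Lemma 2.1.* After Kruskal's algorithm has processed all pairs at distance at most $x$, its forest has $c_x(S)$ components. So exactly $c_x(S)-1$ longer edges remain to be added. This gives (i).

Shortcutting an Euler tour of the doubled MST gives a path through all of $S$ of length at most $2\,\mathrm{MST}(S)$. For (ii), group the points according to the interval $[ja,(j+1)a)$ that contains their position along this path. For (iii), shortcut the path to the points of $Q$. □

*Proof of Lemma 2.2.* Since $a\le x$, every component of $G_x(P)$ contains a point of $Q$, and hence a whole component of $G_x(Q)$. This gives the first inequality.

Suppose two points of $Q$ are joined by a path in $G_{x-2a}(P)$. Replacing each point of the path by a nearest point of $Q$ gives a walk between them in $G_x(Q)$. This gives the second inequality. □
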